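\documentclass[11pt]{amsart}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cont}{{\mathcal C}}
\newcommand{\Feas}{{\mathcal F}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Semi-Discrete OT with Rough Sources]{Semi-Discrete Optimal Transport with Rough Sources:\\
generic smoothness and Newton's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work we show that Newton's method for semi-discrete optimal transport does not need a continuous source density, provided that the target points avoid a set of measure zero. The source is a compactly supported probability on $\R^n$, $n\ge2$. If the cost is a positive combination of $p$-norms, $1<p<\infty$, and the density is bounded and measurable, then for almost every position of the targets the dual functional is $\cont^2$ on the feasible weights. For the Euclidean norm, and other smooth norms with positively curved unit sphere, it is locally $\cont^{2,\alpha}$ there as soon as the density is in $L^q$ with $q>n/(n-1)$, or the source has finite $s$-energy with $s>2$. Both thresholds are sharp, and the same result holds for the quadratic cost when $n\ge3$. In all these cases, if the source dominates a measure with the same support that satisfies a Poincar\'e inequality, damped Newton's method with exact masses and Hessians converges superlinearly from any start with cells of positive mass. The planar quadratic cost is a true exception: we give a density, bounded above and below, for which the functional is $\cont^2$ near no solution, whatever the target points.
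\end{abstract}

\maketitle

\section{Introduction}\label{Intro}
In this work we study how much regularity of the source measure is needed for Newton's method in semi-discrete optimal transport (OT). We have three goals: (i) to remove all continuity assumptions on the density, for almost every position of the target points, (ii) to find the exact integrability threshold for smooth costs, and (iii) to explain why, in the plane, distance costs behave better than the quadratic cost.

Let us recall the problem. We are given a probability measure $\mu$ on $\R^n$, a cost $c$, distinct target points $y_1,\dots,y_N$, $N\ge2$, and masses $\nu_i>0$ adding up to $1$. A vector of weights $w\in\R^N$ determines the Laguerre cells and their masses,
$$A_i(w)=\{x\in\R^n:\ c(x,y_i)-w_i\le c(x,y_j)-w_j\ \ \forall j\},\qquad G_i(w)=\mu(A_i(w)).$$
One has to solve $G(w)=\nu$, which amounts to minimizing the convex functional
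\begin{equation}\label{Phi}
\Phi(w)=\int\max_i\,[w_i-c(x,y_i)]\,d\mu(x)-\sum_i\nu_iw_i .
\end{equation}
If $d\mu=\rho\,dx$ with $\rho$ regular, the off-diagonal entries of the Hessian of $\Phi$ are
\begin{equation}\label{Hess}
H_{ij}(w)=-\int_{A_i(w)\cap A_j(w)}\frac{\rho}{|\nabla F_{ij}|}\,d\sigma,\qquad F_{ij}(x)=c(x,y_i)-c(x,y_j).
\end{equation}
Thus Newton's method restricts $\rho$ to hypersurfaces, and it is natural to expect that $\rho$ must be continuous, at least piecewise.

This is what is assumed in the analyses known to us. Kitagawa, M\'erigot and Thibert \cite{KMT} proved global and superlinear convergence of a damped Newton method for H\"older continuous densities and for twisted costs satisfying a Ma--Trudinger--Wang type condition. De Gournay, Kahn and Lebrat \cite{dGKL} justified \eqref{Hess} for more general costs and continuous densities. M\'erigot, Meyron and Thibert \cite{MMT} treated the quadratic cost with continuous densities on finitely many simplices and targets in general position. For the Euclidean distance, Hartmann and Schuhmacher \cite{HS} avoided the Hessian by using a quasi-Newton method.

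Our starting point is the work of Dieci and Omarov \cite{DO}. They proved that the cells are star-shaped for costs given by positive combinations of $p$-norms, and used this to implement Newton's method for $\cont^4$ densities. They closed by asking for Newton-like methods suited to densities of limited smoothness. We will see that, for generic targets, the Newton iteration itself needs no change. Any remaining difficulty is in the quadrature, which we do not address: masses and Hessians are always taken to be exact.

The reason is that integration over a moving hypersurface has a smoothing effect for most positions of the targets. For two targets and the quadratic cost, this is the classical regularity of projections and of the Radon transform in almost every direction; see \cite{Falconer,OS,Mattila}, and \cite{PS} for nonlinear projections. In the plane the effect is just too weak for straight lines, because of Besicovitch sets. It is strong enough for circles, by Bourgain's theorem \cite{Bourgain}, and for families of curves with Sogge's cinematic curvature \cite{Sogge,MSS}. We add two ingredients. First, star-shapedness and feasibility of the weights give exactly the transversality, and in the plane the cinematic curvature, that these results require. Second, each face of a cell is cut by the other $N-2$ cells, in a way that changes with $w$. We control all of these cuts at once, at a logarithmic price.

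Our main contributions are the following. Here $\mu$ is compactly supported, and in (i)--(iii) the targets lie outside of a null set which depends on $\mu$ but not on $w$ or $\nu$.
\begin{itemize}
\item[(i)] For every cost of \cite{DO} and every bounded measurable density, $\Phi$ is $\cont^2$ on the set of feasible weights (Theorem \ref{Thm_p}).
\item[(ii)] For smooth positively curved norms, and for smooth nondegenerate twisted costs when $n\ge3$, it is enough that $\rho\in L^q$ with $q>n/(n-1)$. The source may even be singular: if it has finite $s$-energy with $s>2$, then $G$ is locally $\cont^r$ on the feasible weights for all $r<s/2$ (Theorem \ref{Thm_Smooth}).
\item[(iii)] In these cases, under a connectedness condition on $\mu$, damped Newton's method converges globally and superlinearly for every $\nu$. Without that condition, the convergence is local and holds for almost every $\nu$ (Theorem \ref{Thm_Newton}).
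\item[(iv)] The thresholds in (ii) are sharp (Example \ref{Ex_Sharp}). For the quadratic cost in the plane, (i) fails for a bounded density and \emph{every} choice of targets (Theorem \ref{Thm_Besic}).
\end{itemize}

The paper is organized as follows. Chapter \ref{Theory} contains the geometry (Section \ref{SubS_Star}), the estimates (Section \ref{SubS_Av}) and the smoothness theorems (Section \ref{SubS_Smooth}). Chapter \ref{Newton} deals with Newton's method, and Chapter \ref{Examples} gives the counterexamples.

\section{Theoretical Results}\label{Theory}
We begin with the costs and the sources that we allow. Throughout, $n\ge2$.

\begin{ass}[Cost function]\label{Ass_Cost}
The cost is of one of the following types.
\begin{itemize}
\item[(A)] $c(x,y)=h(x-y)$, where $h$ is a norm which is $\cont^\infty$ away from $0$, and $D^2h(u)$ has rank $n-1$ for all $u\ne0$.
\item[(B)] $n\ge3$, $c\in\cont^\infty(\R^n\times\R^n)$, the matrix $\partial_x\partial_yc$ is everywhere invertible, and $y\mapsto\nabla_xc(x,y)$ is injective for each $x$.
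\item[(C)] $c(x,y)=h(x-y)$, where $h$ is a finite positive combination of $p$-norms with $1<p<\infty$.
\end{itemize}
\end{ass}

The Euclidean norm is of type (A), and so is its sum with any $p$-norms with $p$ even. The quadratic cost, for $n\ge3$, is of type (B). Type (C) is the class of \cite{DO}. In cases (A) and (C) the norm $h$ is strictly convex and $\cont^1$ away from $0$. For these costs the \emph{feasible weights}, as in \cite{DO}, form the open set
$$\Feas=\{w\in\R^N:\ |w_i-w_j|<c(y_i,y_j)\ \ \forall i\ne j\}.$$
In case (B) we put $\Feas=\R^N$.

\begin{ass}[Source measure]\label{Ass_Source}
The probability measure $\mu$ has compact support and satisfies one of the following conditions, which also define the number $r_*>1$.
\begin{itemize}
\item[(S1)] For some $s>2$, the energy $I_s(\mu)=\iint|x-x'|^{-s}d\mu(x)\,d\mu(x')$ is finite. Then $r_*=s/2$.
\item[(S2)] $n=2$ and $d\mu=\rho\,dx$ with $\rho\in L^q$ for some $2<q\le4$. Then $r_*=3/2-1/q$.
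\end{itemize}
\end{ass}

\begin{rem}\label{Rem_Source}
Condition (S1) forces $s<n$, hence $n\ge3$. By the Hardy--Littlewood--Sobolev inequality, a compactly supported density in $L^q$ with $q>n/(n-1)$, $n\ge3$, satisfies (S1) for all $2<s<2n(1-1/\min(q,2))$. So Assumption \ref{Ass_Source} covers $L^q$, $q>n/(n-1)$, in every dimension. Condition (S1) also holds if $\mu(B(x,\delta))\le C\delta^d$ for all balls and some $d>2$. This includes fractal measures, and bounded densities on compact submanifolds of dimension at least $3$.
\end{rem}

\subsection{Star-Shapedness and Transversality}\label{SubS_Star}
We first isolate the local property of a boundary between two cells that is needed later.

\begin{defn}[Regular triple]\label{Def_Reg}
For fixed $z$, write $F(x,y)=c(x,z)-c(x,y)$. The triple $(x,z,y)$ is \emph{regular} if $c$ is $\cont^\infty$ near $(x,z)$ and near $(x,y)$, and the following hold at $(x,y)$.
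\begin{itemize}
\item[(R1)] $\nabla_xF\ne0$, and no vector $v\ne0$ satisfies both $v\cdot\nabla_xF=0$ and $\nabla_y(v\cdot\nabla_xF)=0$.
\item[(R2)] If $n=2$, let $x(\sigma)$ parametrize by arc length the level curve of $F(\cdot,y)$ through $x=x(0)$, and let $\xi(\sigma)=\nabla_yF(x(\sigma),y)$. Then $\xi'(0)$ and $\xi''(0)$ are linearly independent.
\end{itemize}
\end{defn}

Regular triples form an open set. For the quadratic cost in the plane, $\xi$ runs along a straight line, so that (R2) fails everywhere.

The mixed Hessian of a norm cost is singular in the direction of the ray from the target. The next lemma, which is the infinitesimal form of the star-shapedness theorem of \cite{DO}, makes up for this.

\begin{lem}[Rays cross the boundary]\label{Lem_Ray}
Let the cost be of type {\rm(A)} or {\rm(C)}, and let $|F_{ij}(x)|<c(y_i,y_j)$. Then $x\ne y_i,y_j$ and
$$(x-y_i)\cdot\nabla F_{ij}(x)>0>(x-y_j)\cdot\nabla F_{ij}(x).$$
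\end{lem}
\begin{proof}
Let $u=x-y_i$ and $u'=x-y_j$. Neither vector is a nonnegative multiple of the other, for otherwise $|h(u)-h(u')|=h(u-u')$. By strict convexity, $\nabla h(u)\cdot u'<h(u')$ and $\nabla h(u')\cdot u<h(u)$. By homogeneity, $\nabla h(u)\cdot u=h(u)$ and $\nabla h(u')\cdot u'=h(u')$. Since $\nabla F_{ij}(x)=\nabla h(u)-\nabla h(u')$, the result follows.
\end{proof}

\begin{lem}[Feasible boundaries are regular]\label{Lem_Reg}
Let $w\in\Feas$, $i\ne j$, and $F_{ij}(x)=w_i-w_j$. For costs of type {\rm(A)} or {\rm(B)}, the triple $(x,y_i,y_j)$ is regular. For type {\rm(C)} it is regular provided that $x-y_i$ and $x-y_j$ have no zero coordinate.
\end{lem}
\begin{proof}
In case (B), injectivity gives $\nabla_xF\ne0$ and invertibility of $\partial_x\partial_yc$ gives the rest of (R1). Condition (R2) is void.

In the other cases let $u=x-y_j$. We claim that $D^2h(u)$, which is positive semi-definite, has kernel $\R u$. For type (A) this is the assumption. For type (C), $h$ is smooth near any $u$ without zero coordinates, and
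$$v^TD^2\|u\|_p\,v=(p-1)\|u\|_p\Big[\sum_k\omega_k\frac{v_k^2}{u_k^2}-\Big(\sum_k\omega_k\frac{v_k}{u_k}\Big)^2\Big],\qquad\omega_k=\frac{|u_k|^p}{\|u\|_p^p}.$$
The bracket is a variance, and it vanishes only for $v\in\R u$. This proves the claim.

Now $\nabla_y(v\cdot\nabla_xF)=D^2h(u)v$ vanishes only for $v\in\R u$, while $u\cdot\nabla_xF\ne0$ by Lemma \ref{Lem_Ray}. This is (R1).

Let $n=2$ and $u(\sigma)=x(\sigma)-y_j$. Then $\xi=\nabla h(u)$ and $\xi'=D^2h(u)x'$. By Lemma \ref{Lem_Ray} the tangent $x'$ is not parallel to $u$, so $\xi'\cdot x'>0$. Moreover $\xi'\cdot u=0$ identically. Differentiating this identity gives $\xi''\cdot u=-\xi'\cdot x'<0$. Thus $\xi'$ is nonzero and orthogonal to $u$, whereas $\xi''$ is not orthogonal to $u$. This is (R2).
\end{proof}

\subsection{Averaging Over a Target Point}\label{SubS_Av}
Fix a real Schwartz function $\varphi$ on $\R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $l\ge0$, put
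$$\varphi_l(t)=2^l\varphi(2^lt),\qquad\Theta_l(t)=\int_{-\infty}^t\varphi_l,\qquad\psi(t)=\int_{t/2}^t\varphi .$$
The $\Theta_l$ are smoothed step functions, and $\Theta_l(t)-\Theta_{l-1}(t)=\psi(2^lt)$. The function $\psi$ is Schwartz, and $\hat\psi$ is supported in $\frac12\le|\lambda|\le2$.

In the plane we will use one deep result, the local smoothing theorem.

\begin{fact}[Local smoothing; \cite{GLMX}]\label{Fact_LS}
Consider a Fourier integral operator from functions on $\R^2$ to functions on $\R^3$, with canonical relation in $(T^*\R^3\setminus0)\times(T^*\R^2\setminus0)$. Assume the cinematic curvature condition: the projections of the canonical relation to $T^*\R^2$ and to $\R^3$ are submersions, and the cone of covectors that it determines over each point of $\R^3$ has everywhere a nonzero principal curvature. If the order of the operator is less than $-1/4$, then it maps $L^q_{\rm comp}$ to $L^q_{\rm loc}$ for $2<q\le4$, with bounds depending on finitely many seminorms of the symbol.
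\end{fact}

This sharp form extends the theorem of Guth, Wang and Zhang \cite{GWZ} to variable coefficients. The earlier estimates of \cite{Sogge,MSS} would also suffice below, with a smaller value of $r_*>1$ in (S2).

In the next two lemmas, $z\in\R^n$ is fixed, $F$ is as in Definition \ref{Def_Reg}, and $X,Y$ are bounded cubes such that $(x,z,y)$ is regular for all $(x,y)\in\bar X\times\bar Y$. We set $q=2$ under (S1). For a Borel set $B\subset X$, let
$$T_lB(y,t)=\int_B\psi\big(2^l(t-F(x,y))\big)\,d\mu(x).$$

\begin{lem}[One boundary]\label{Lem_One}
For each $0<r<r_*$ there is $C$ such that, for all $l\ge1$ and every finite family $\mathcal B$ of disjoint Borel subsets of $X$,
$$\sum_{B\in\mathcal B}\int_Y\sup_t|T_lB(y,t)|^q\,dy\le C\,2^{-lrq}.$$
\end{lem}
\begin{proof}
The Fourier transform of $T_lB(y,\cdot)$ is supported in $|\lambda|\le2^{l+1}$. By Bernstein's inequality, it is enough to prove that
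\begin{equation}\label{Lq}
\sum_{B\in\mathcal B}\|T_lB\|^q_{L^q(Y\times\R)}\le C\,2^{-l(rq+1)} .
\end{equation}
By compactness and the triangle inequality, we may assume that $X$ and $Y$ are as small as we like.

\smallskip\noindent\textit{Case 1: condition {\rm(S1)}.} This is the transversality method of \cite{PS}. Let $\chi\ge0$ be a smooth cutoff, equal to $1$ on $Y$ and supported close to it. By Plancherel's theorem,
$$\iint\chi(y)|T_lB|^2\,dt\,dy=\frac{2^{-l}}{2\pi}\int_B\int_BJ(x,x')\,d\mu(x)\,d\mu(x'),$$
where, for $x\ne x'$,
$$J(x,x')=\iint|\hat\psi(\lambda)|^2\chi(y)\,e^{\,\mathrm i\,2^l|x'-x|\,\lambda\,g(y)}\,d\lambda\,dy,\qquad g(y)=\frac{F(x',y)-F(x,y)}{|x'-x|}.$$
The function $g$ is the average of $v\cdot\nabla_xF(\cdot,y)$ over the segment $[x,x']$, where $v=(x'-x)/|x'-x|$. So its derivatives are bounded uniformly in $x,x'$. By (R1) and the smallness of the cubes, $|g|+|\nabla g|$ is bounded below on $\supp\chi$, again uniformly. Hence the gradient of the phase $\lambda g(y)$ in $(\lambda,y)$ is bounded below on the support of the integrand. Integrating by parts $n$ times gives
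$$|J(x,x')|\le C(1+2^l|x-x'|)^{-n}\le C\,2^{-ls}|x-x'|^{-s}.$$
The sets $B\times B$ are disjoint, so the left side of \eqref{Lq} is at most $C2^{-l(s+1)}I_s(\mu)$. Since $2r<s$, we get \eqref{Lq}.

\smallskip\noindent\textit{Case 2: condition {\rm(S2)}.} Write $r=r_*-\epsilon$. We have
$$2^{l(3/2-\epsilon)}\,T_lB(y,t)=\frac1{2\pi}\iint e^{\,\mathrm i\lambda(t-F(x,y))}\,2^{l(1/2-\epsilon)}\hat\psi(2^{-l}\lambda)\,(\rho\mathbf 1_B)(x)\,d\lambda\,dx .$$
Let $R=1+\max_{\bar X\times\bar Y}|F|$. Insert a smooth cutoff in $(x,y,t)$, equal to $1$ on $\bar X\times\bar Y\times[-R,R]$ and supported where the triple is regular. The symbols are then bounded in the class $S^{1/2-\epsilon}$, uniformly in $l$. There is one frequency variable and there are five space variables, so the operator has order $(\frac12-\epsilon)+\frac12-\frac54<-\frac14$. Its canonical relation is
$$\big\{\big((y,t),\,\lambda(-\nabla_yF,1);\ x,\,\lambda\nabla_xF\big):\ t=F(x,y),\ \lambda\ne0\big\},$$
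parametrized by $(x,y,\lambda)$. The projection to $(y,t)$ is a submersion because $\nabla_xF\ne0$. The projection to $(x,\lambda\nabla_xF)$ is a submersion because, by (R1), $\nabla_xF$ and its two $y$-derivatives span $\R^2$. The cone over $(y,t)$ is $\{\lambda(-\xi(\sigma),1)\}$, which has a nonzero principal curvature by (R2). Thus Fact \ref{Fact_LS} gives
$$\|T_lB\|_{L^q(Y\times\R)}\le C\,2^{-l(3/2-\epsilon)}\|\rho\mathbf 1_B\|_{L^q},$$
where the range $|t|>R$ is covered by the rapid decay of $\psi$. Raise this to the power $q$ and sum over $B$. Since $q(3/2-\epsilon)=rq+1$, we get \eqref{Lq}.
\end{proof}

We proved Lemma \ref{Lem_One} for families of disjoint sets in order to handle the cuts made by the other cells. We do so by the dyadic device of Rademacher and Menshov.

\begin{lem}[All cuts at once]\label{Lem_Cuts}
Let $g_1,\dots,g_e$ be real Borel functions on $X$, $e\ge0$, which do not depend on $y$. For $b\in\R^e$ put $P(b)=\{x\in X:\ g_k(x)\le b_k\ \forall k\}$, and let
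$$M_l(y)=\sup_{b\in\R^e}\ \sup_{t\in\R}|T_lP(b)(y,t)| .$$
For $0<r<r_*$ we have $\|M_l\|_{L^q(Y)}\le C\,l^e\,2^{-lr}$, with $C$ independent of $l\ge1$ and of the $g_k$.
\end{lem}
\begin{proof}
The supremum can be taken over rational $b$ and $t$, so $M_l$ is Borel. Let $L=nl$, and note that $2^{-L}\le2^{-lr}$.

Fix $k$. For each integer $0\le m\le2^L$, choose one set of the form $\{g_k\le b_k\}$ whose measure lies in $[m2^{-L},(m+1)2^{-L})$, if there is any. The chosen sets form a chain $E_1\subset E_2\subset\cdots$ of length at most $2^{L+1}$. Since the sets $\{g_k\le b_k\}$ are nested, each of them differs from a member of the chain by a set of measure at most $2^{-L}$.

Put $E_0=\emptyset$. For $0\le\gamma\le L+1$, call the sets $E_{(m+1)2^\gamma}\setminus E_{m2^\gamma}$ the blocks of generation $\gamma$. Blocks of one generation are disjoint. By the binary expansion of its index, each member of the chain is a disjoint union of blocks, with at most one from each generation.

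Now intersect over $k$. For $\vec\gamma=(\gamma_1,\dots,\gamma_e)$, let $\mathcal B_{\vec\gamma}$ consist of the intersections of one block of generation $\gamma_k$ for each $k$. This is a family of disjoint sets, and it does not depend on $y$. Up to a set of measure $e2^{-L}$, every $P(b)$ is a disjoint union of at most one set from each $\mathcal B_{\vec\gamma}$. Therefore
$$M_l(y)\le e\,2^{-L}\|\psi\|_\infty+\sum_{\vec\gamma}\Big(\sum_{B\in\mathcal B_{\vec\gamma}}\sup_t|T_lB(y,t)|^q\Big)^{1/q}.$$
There are $(L+2)^e$ values of $\vec\gamma$, and Lemma \ref{Lem_One} applies to each of them.
\end{proof}

\begin{prop}[Mass of a cell inside a cube]\label{Prop_Cube}
Fix an index $i$, a nonempty set $K\subset\{1,\dots,N\}\setminus\{i\}$, and a bounded cube $X$. Let $O\subset(\R^n)^N$ be the open set of configurations for which $(x,y_i,y_k)$ is regular for all $x\in\bar X$ and $k\in K$. For almost every configuration in $O$, the function
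$$D(a)=\mu\{x\in X:\ F_{ik}(x)\le a_k\ \ \forall k\in K\},\qquad a\in\R^K,$$
is of class $\cont^r$ for all $r<r_*$.
\end{prop}
\begin{proof}
Let $D_l$ be the convolution of $D$ with $\prod_{k\in K}\varphi_l(a_k)$, that is,
$$D_l(a)=\int_X\prod_{k\in K}\Theta_l(a_k-F_{ik})\,d\mu .$$
Changing one factor at a time, we obtain
\begin{equation}\label{Tele}
D_l(a)-D_{l-1}(a)=\sum_{j\in K}\int_X\psi\big(2^l(a_j-F_{ij})\big)\prod_{k<j}\Theta_l(a_k-F_{ik})\prod_{k>j}\Theta_{l-1}(a_k-F_{ik})\,d\mu .
\end{equation}
Observe that
$$\Theta_l(a_k-F_{ik}(x))=\int\mathbf 1_{\{F_{ik}(x)\le b_k\}}\,\varphi_l(a_k-b_k)\,db_k .$$
So the $j$-th term of \eqref{Tele} is at most $\|\varphi\|_{L^1}^{|K|-1}M_l(y_j)$ in absolute value, where $M_l$ is formed with $z=y_i$ and with the functions $F_{ik}$, $k\in K\setminus\{j\}$. The key point is that these functions do not depend on $y_j$.

Fix $y_i$, and let $\prod_{k\in K}Y_k$ be a product of closed cubes on which the regularity condition holds. We integrate the bound for the $j$-th term first in $y_j$, using Lemma \ref{Lem_Cuts}. For $0<r<r'<r_*$ this gives
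$$\int_{\prod Y_k}\|D_l-D_{l-1}\|_\infty\prod_{k\in K}dy_k\le C\,l^{|K|-1}2^{-lr'}.$$
Hence, almost everywhere in the product of cubes,
\begin{equation}\label{Summable}
\sum_{l\ge1}2^{lr}\|D_l-D_{l-1}\|_\infty<\infty .
\end{equation}
Countably many such products cover the slice of $O$ through $y_i$, and \eqref{Summable} is a Borel condition on the configuration. By Fubini's theorem, and by letting $r$ increase to $r_*$ along a sequence, \eqref{Summable} holds for all $r<r_*$ at almost every point of $O$.

The Fourier transform of $D_l-D_{l-1}$ is supported in $[-2^{l+1},2^{l+1}]^K$. By Bernstein's inequality, $\|D_l-D_{l-1}\|_{\cont^r}\le C2^{lr}\|D_l-D_{l-1}\|_\infty$. So $D_l$ converges in $\cont^r$. Its limit agrees with $D$ almost everywhere, because $D_l\to D$ in $L^1_{\rm loc}$. Since $D$ is continuous from above, the two agree everywhere.
\end{proof}

\subsection{Smoothness Results}\label{SubS_Smooth}
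From now on, dyadic cubes are half-open, so that any two of them are nested or disjoint.

\begin{defn}[Generic configuration]\label{Def_Gen}
The configuration $(y_1,\dots,y_N)$ is \emph{generic} for $\mu$ and $c$ if its points are distinct and it avoids the exceptional null set of Proposition \ref{Prop_Cube} for every $i$, every $K$, and every dyadic cube $X$.
\end{defn}

There are countably many such choices, so almost every configuration is generic. Given $w^0\in\Feas$ and $i$, write $a^0_k=w^0_i-w^0_k$. We call a point $x$ \emph{good} if $(x,y_i,y_k)$ is regular for each $k\ne i$ with $F_{ik}(x)=a_k^0$.

\begin{lem}\label{Lem_Patch}
Let the configuration be generic. Let $U$ be a finite, possibly empty, union of dyadic cubes, and assume that all points of $\supp\mu\setminus U^{\mathrm o}$ are good. Then $w\mapsto\mu(A_i(w)\setminus U)$ is of class $\cont^r$ near $w^0$ for all $r<r_*$.
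\end{lem}
\begin{proof}
A good point has a neighborhood on which, for each $k\ne i$, either the triple $(\cdot,y_i,y_k)$ is regular, or $F_{ik}-a^0_k$ has constant sign and is bounded away from $0$. By compactness, $\supp\mu\setminus U$ is covered by finitely many disjoint dyadic cubes $X$, disjoint from $U$, each of which has its closure in one such neighborhood. For $w$ near $w^0$, a constraint of the second kind holds either on all of $X$ or nowhere on $X$. So $\mu(A_i(w)\cap X)$ is either a constant, or a function $D$ as in Proposition \ref{Prop_Cube} evaluated at $a_k=w_i-w_k$. Summing over $X$ proves the claim.
\end{proof}

\begin{thm}[Smooth costs, rough sources]\label{Thm_Smooth}
Let the cost be of type {\rm(A)} or {\rm(B)}, and let $\mu$ satisfy Assumption \ref{Ass_Source}. For every generic configuration of targets, $G$ is locally of class $\cont^r$ on $\Feas$ for all $r<r_*$.
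\end{thm}
\begin{proof}
By Lemma \ref{Lem_Reg} all points are good. Apply Lemma \ref{Lem_Patch} with $U=\emptyset$.
\end{proof}

A $p$-norm may lose its smoothness or its curvature on the coordinate hyperplanes. Star-shapedness shows that these hyperplanes do no harm.

\begin{thm}[$p$-norm costs, bounded densities]\label{Thm_p}
Let the cost be of type {\rm(C)}, and let $d\mu=\rho\,dx$ with $\rho$ bounded, measurable and compactly supported. For every generic configuration of targets, $G$ is of class $\cont^1$ on $\Feas$.
\end{thm}
\begin{proof}
By Remark \ref{Rem_Source}, Assumption \ref{Ass_Source} holds. Fix $w^0\in\Feas$ and $i$. By Lemma \ref{Lem_Ray}, each $S_k=\{F_{ik}=a^0_k\}$ is a $\cont^1$ hypersurface, near which $F_{ik}$ is $\cont^1$ with nonzero gradient.

Let $Z$ be the set of points of $\supp\mu$ that lie, for some $k$, both on $S_k$ and on a hyperplane $\Pi$ through $y_i$ or $y_k$ that is parallel to a coordinate hyperplane. By Lemma \ref{Lem_Reg}, all points of $\supp\mu\setminus Z$ are good. At a point $x\in S_k\cap\Pi$, one of the vectors $x-y_i$, $x-y_k$ is parallel to $\Pi$, and by Lemma \ref{Lem_Ray} it is not tangent to $S_k$. So $S_k$ and $\Pi$ are transversal. It follows that the compact set $Z$ has $(n-1)$-dimensional Hausdorff measure zero.

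By compactness of $S_k\cap\supp\mu$, there are $\delta_0>0$ and $C$ with the following property. If $Q$ is a dyadic cube of side $\delta\le\delta_0$, and $t\le t'$ are within $\delta_0$ of $a^0_k$, then
\begin{equation}\label{Slab}
\mu\big(Q\cap\{t\le F_{ik}\le t'\}\big)\le C\delta^{n-1}(t'-t).
\end{equation}
Indeed, if the set on the left meets $\supp\mu$, then one partial derivative of $F_{ik}$ is bounded away from $0$ on $Q$. We integrate in that direction first and use that $\rho$ is bounded.

Given $\eta>0$, choose a finite union $U$ of dyadic cubes, with sides $\delta_m\le\delta_0$, such that $Z\subset U^{\mathrm o}$ and $\sum_m\delta_m^{n-1}\le\eta$. Write
$$G_i(w)=\mu(A_i(w)\setminus U)+\mu(A_i(w)\cap U).$$
Near $w^0$, the first term is $\cont^1$ by Lemma \ref{Lem_Patch}. The second has Lipschitz constant at most $C'\eta$ by \eqref{Slab}, with $C'$ independent of $\eta$. If $v_\eta$ is the gradient of the first term at $w^0$, then
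$$\limsup_{w,w'\to w^0,\ w\ne w'}\frac{|G_i(w)-G_i(w')-v_\eta\cdot(w-w')|}{|w-w'|}\le C'\eta .$$
So $v_\eta$ converges as $\eta\to0$, and its limit is a strict derivative of $G_i$ at $w^0$. A function that is strictly differentiable at every point of an open set is $\cont^1$.
\end{proof}

\begin{cor}\label{Cor_Phi}
Under the hypotheses of Theorem \ref{Thm_Smooth} or Theorem \ref{Thm_p}, for $w\in\Feas$ the cells overlap in $\mu$-null sets and $\nabla\Phi=G-\nu$. Hence $\Phi\in\cont^2(\Feas)$, with Hessian $H=DG$.
\end{cor}
\begin{proof}
As $t\downarrow0$, the sets $A_i(w-te_i)$ increase to the set of points that belong to $A_i(w)$ and to no other cell. By continuity of $G_i$, this set has the same mass as $A_i(w)$. So the maximum in \eqref{Phi} is attained at a single index for $\mu$-almost every $x$, and we may differentiate under the integral sign.
\end{proof}

\begin{rem}
If $\rho$ is defined only almost everywhere, formula \eqref{Hess} has no meaning at an individual $w$. By the coarea formula it holds for almost every feasible $w$, and $H$ is its continuous extension. In particular, the divided difference Hessians tested in \cite{DO} converge to $H$ at every feasible $w$.
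\end{rem}

\section{Newton's Method}\label{Newton}
In this Chapter the hypotheses of Theorem \ref{Thm_Smooth} or of Theorem \ref{Thm_p} are in force. Since $G$ does not change when a constant is added to all weights, we work in the space $W=\{w:\sum_iw_i=0\}$.

\begin{lem}[Positive masses give feasibility]\label{Lem_Compact}
For $\epsilon>0$, the set $\mathcal K_\epsilon=\{w\in W:\ \min_iG_i(w)\ge\epsilon\}$ is a compact subset of $\Feas$.
\end{lem}
\begin{proof}
The set is closed, since each $G_i$ is upper semicontinuous. It is bounded, since all cells meet $\supp\mu$ and so $|w_i-w_j|\le\max_{\supp\mu}|F_{ij}|$. For a norm cost, suppose that $w_j-w_i\ge c(y_i,y_j)$. Then every $x\in A_i(w)$ satisfies $c(x,y_j)\ge c(x,y_i)+c(y_i,y_j)$. By strict convexity, $A_i(w)$ is contained in a line. Lines are $\mu$-null under Assumption \ref{Ass_Source}, so $G_i(w)=0$.
\end{proof}

For global convergence, the support of $\mu$ has to be connected in a quantitative sense, as in \cite{KMT}.

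\begin{ass}[Connected source]\label{Ass_Conn}
There are a measure $\mu_0\le\mu$, with the same support as $\mu$, and a constant $C$ such that
$$\inf_{\beta\in\R}\int|v-\beta|\,d\mu_0\le C\int\operatorname{Lip}v\,d\mu_0$$
for all locally Lipschitz functions $v$. Here $\operatorname{Lip}v(x)$ is the local Lipschitz constant of $v$ at $x$.
\end{ass}

This holds if $\mu$ is supported on a convex body, or on a compact connected smooth submanifold, and has there a density bounded below by a positive constant. It asks for no continuity.

\begin{lem}[Rank of the Hessian]\label{Lem_Rank}
Under Assumption \ref{Ass_Conn}, if all $G_i(w)$ are positive then $H(w)$ is invertible on $W$.
\end{lem}
\begin{proof}
The matrix $H$ is symmetric, with zero row sums and nonpositive off-diagonal entries. So it is the Laplacian of a weighted graph, and we must show that the graph is connected. That is, we need $\mathbf 1_S^TH\mathbf 1_S>0$ for each nonempty proper set of indices $S$. Let
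$$u(x)=\min_{i\in S}[c(x,y_i)-w_i]-\min_{j\notin S}[c(x,y_j)-w_j].$$
For small $t$ we have $\sum_{i\in S}G_i(w+t\mathbf 1_S)=\mu\{u\le t\}$, and $\mu\{u=0\}=0$. Therefore
$$\mathbf 1_S^TH\mathbf 1_S=\lim_{t\downarrow0}t^{-1}\mu\{0\le u\le t\}.$$
Apply Assumption \ref{Ass_Conn} to $v_t=\min(1,\max(u,0)/t)$. The right side is at most $C't^{-1}\mu\{0\le u\le t\}$. The left side tends to $\min(\mu_0\{u>0\},\mu_0\{u<0\})$. This is positive, since both sets are open and meet the support.
\end{proof}

We use the damping strategy of \cite{KMT}. Start from $w^0\in W$ with all $G_i(w^0)>0$. For a norm cost with targets in $\supp\mu$, one can take $w^0=0$. Let $\epsilon=\frac12\min_i\min(G_i(w^0),\nu_i)$. Given $w^k$, solve $H(w^k)d=\nu-G(w^k)$ for $d\in W$. Then put $w^{k+1}=w^k+\tau d$, where $\tau$ is the largest of $1,\frac12,\frac14,\dots$ such that
\begin{equation}\label{Damp}
\min_iG_i(w^{k+1})\ge\epsilon,\qquad|G(w^{k+1})-\nu|\le(1-\tau/2)\,|G(w^k)-\nu| .
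\end{equation}

\begin{thm}[Convergence of Newton's method]\label{Thm_Newton}
Assume the hypotheses of Theorem \ref{Thm_Smooth} or of Theorem \ref{Thm_p}; in particular, the targets are generic.
\begin{itemize}
\item[(1)] Let Assumption \ref{Ass_Conn} hold. For every positive $\nu$ and every start as above, the iteration is well defined and converges to the unique solution $w^*\in W$ of $G(w)=\nu$. Eventually $\tau=1$, and
\begin{equation}\label{Super}
|w^{k+1}-w^*|=o(|w^k-w^*|).
\end{equation}
In the setting of Theorem \ref{Thm_Smooth}, for all $1<r\le2$ with $r<r_*$,
\begin{equation}\label{Order}
|w^{k+1}-w^*|=O(|w^k-w^*|^r).
\end{equation}
\item[(2)] Without Assumption \ref{Ass_Conn}, for almost every positive $\nu$ the undamped iteration converges from all starting points close enough to a solution, with the same rates.
\end{itemize}
\end{thm}
\begin{proof}
With the smoothness of $G$ at hand, the argument for (1) is that of \cite{KMT}. By Lemmas \ref{Lem_Compact} and \ref{Lem_Rank}, on $\mathcal K_\epsilon$ we have $|d|\le C|G(w)-\nu|\le C'$. Also, $H$ is uniformly continuous on a neighborhood of $\mathcal K_\epsilon$. So, uniformly for $w\in\mathcal K_\epsilon$, as $\tau|d|\to0$,
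\begin{equation}\label{Taylor}
G(w+\tau d)=(1-\tau)G(w)+\tau\nu+o(\tau|d|).
\end{equation}
The components of $(1-\tau)G(w)+\tau\nu$ are at least $(1+\tau)\epsilon$. Hence there is $\tau_0>0$ such that \eqref{Damp} holds whenever $\tau\le\tau_0$. The residual therefore decreases geometrically, the steps are summable, and $w^k$ converges to a solution $w^*$. The solution is unique because $\Phi$ is convex and $H(w^*)$ is positive definite on $W$.

Since $d\to0$, \eqref{Taylor} with $\tau=1$ shows that the full step is eventually accepted. From then on,
$$w^{k+1}-w^*=H(w^k)^{-1}\int_0^1\big[H(w^k)-H(w^*+t(w^k-w^*))\big](w^k-w^*)\,dt .$$
Continuity of $H$ gives \eqref{Super}, and its H\"older continuity with exponent $r-1$ gives \eqref{Order}.

For (2), $G$ is a $\cont^1$ map from $\Feas\cap W$ to an affine space of the same dimension. By Sard's theorem almost every $\nu$ is a regular value. For such a $\nu$, every solution is feasible by Lemma \ref{Lem_Compact}, and $H$ is invertible on $W$ there. The last identity then gives local convergence at the stated rates.
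\end{proof}

\begin{rem}
Take the Euclidean distance and a measurable density bounded between two positive constants on a convex body. For almost all targets, Theorem \ref{Thm_Newton} gives any order of convergence below $5/4$ for $n=2$, below $3/2$ for $n=3$, and below $2$ for $n=4$. For $n\ge5$ the convergence is quadratic.
\end{rem}

\section{Examples and Counterexamples}\label{Examples}
Here we test the hypotheses of Theorems \ref{Thm_Smooth} and \ref{Thm_p}.

\begin{exm}[Exceptional targets exist]
Take the Euclidean distance and the two targets $\pm e_1$. Let $\rho$ be supported in the unit ball, and take two different constant values on the two sides of $\{x_1=0\}$. Then $G_1$ has different one-sided derivatives at $w=0$.
\end{exm}

\begin{exm}[The exponent $s/2$]
Take the quadratic cost, two targets, and the uniform measure on the unit sphere of $\R^{d+1}$, $d\ge3$. Then $I_s(\mu)<\infty$ for all $s<d$. Each cell cuts a cap from the sphere, and a cap of small height $t$ has mass comparable to $t^{d/2}$. So $G$ is not $\cont^r$ for any $r>d/2$, for any pair of targets.
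\end{exm}

\begin{exm}[The thresholds are sharp]\label{Ex_Sharp}
Let $\rho(x)=C|x|^{1-n}/\log(1/|x|)$ for $|x|<\frac12$, and $\rho=0$ elsewhere. Then $\rho\in L^{n/(n-1)}$. For $n\ge3$, the Hardy--Littlewood--Sobolev inequality also gives $I_2(\mu)<\infty$. Take any cost in Assumption \ref{Ass_Cost}, and any targets no two of which are collinear with the origin. We claim that $G$ is not locally Lipschitz on $\Feas$.

The weights $w_k=c(0,y_k)$ are feasible. They remain so if we slightly decrease $w_3,\dots,w_N$, and then only $A_1$ and $A_2$ meet a small ball around $0$. Since $\nabla F_{12}(0)\ne0$, there are $\cont^1$ coordinates $\zeta=(\zeta_1,\zeta')$ near $0$, centered at $0$, with $\zeta_1=F_{12}-F_{12}(0)$. For some $\delta>0$ and all small $t>0$,
$$\frac{G_1(w+te_1)-G_1(w)}t\ \ge\ \frac\delta t\int_0^t\int_{|\zeta'|<\delta}\frac{|\zeta|^{1-n}}{\log(1/|\zeta|)}\,d\zeta'\,d\zeta_1 .$$
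By Fatou's lemma the right side tends to infinity, because $|\zeta'|^{1-n}/\log(1/|\zeta'|)$ is not integrable near $0$ in $\R^{n-1}$.
\end{exm}

It remains to look at the case excluded from Assumption \ref{Ass_Cost}(B). Here even bounded densities fail, and moving the targets does not help.

\begin{thm}[Quadratic cost in the plane]\label{Thm_Besic}
Let $c(x,y)=|x-y|^2$ and $\Omega=[0,1]^2$. There is a probability density $\rho$ on $\Omega$, with $\frac14\le\rho\le4$, that has the following properties.
\begin{itemize}
\item[(1)] For every $N\ge2$, all distinct targets, and every $w$ whose cells all have positive mass, $\Phi$ is not $\cont^2$ on any neighborhood of $w$.
\item[(2)] For $N=2$, all distinct targets and every positive $\nu$, let $w^*\in W$ be the solution. The Newton map $\mathcal N$, which is defined almost everywhere near $w^*$ in $W$, satisfies
$$\operatorname*{ess\,lim\,sup}_{w\to w^*}\frac{|\mathcal N(w)-w^*|}{|w-w^*|}\ge\frac35 .$$
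\end{itemize}
\end{thm}
\begin{proof}
By Besicovitch's theorem there is a planar null set containing a line in every direction; see \cite[Chapter 11]{Mattila}. Let $E$ be the union of its translates by rational vectors. Then $E$ is null, and for each unit vector $\theta$ it contains the line $\{\theta\cdot x=t\}$ for a dense set of $t$.

Let $\mathcal X=\{f\in L^1(\Omega):1\le f\le4\}$, a complete metric space. Take $b\in\{1,4\}$, an open interval $J$ with rational endpoints, and an integer $k\ge1$. Let $\mathcal U(b,J,k)$ be the set of $f\in\mathcal X$ such that, for every $\theta$, there is a compact interval $I\subset J$ with
$$\int_{\Omega\cap\{\theta\cdot x\in I\}}|f-b|\,dx<\frac{|I|}k .$$
This set is open, because the integral is continuous in $(f,\theta)$ and the circle is compact.

It is also dense. Given $f$, change its value to $b$ on an open set $V\supset E$ of small area. For each $\theta$, the compact set $\Omega\setminus V$ misses some line $\{\theta\cdot x=t\}$ with $t\in J$. So it misses a thin strip around this line, and on that strip the integral vanishes.

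By Baire's theorem, some $f$ belongs to all the sets $\mathcal U(b,J,k)$. Put $\rho=f/\int_\Omega f$. For every $\theta$ and both values of $b$, the integral of $|f-b|$ over $\Omega\cap\{\theta\cdot x=t\}$ has essential infimum $0$ on every interval of $t$.

Now let $P\subset\Omega$ be a convex polygon, and let $g(t)=\mu(P\cap\{\theta\cdot x\le t\})$. The function $g$ is Lipschitz, and $g'(t)$ is almost everywhere the integral of $\rho$ over the chord of $P$ at level $t$. Let the line at level $t_1$ meet the interior of $P$, and let $\beta>0$ be the length of its chord divided by $\int_\Omega f$. The chord length is continuous at $t_1$, so
\begin{equation}\label{Osc}
\operatorname*{ess\,lim\,inf}_{t\to t_1}g'(t)=\beta,\qquad\operatorname*{ess\,lim\,sup}_{t\to t_1}g'(t)=4\beta .
\end{equation}

For (1), after an arbitrarily small change of $w$ we may assume that the $N-1$ lines $\{F_{1j}=w_1-w_j\}$ are distinct. The polygon $A_1(w)\cap\Omega$ has interior points and is not all of $\Omega$. So it has an edge that meets the interior of $\Omega$, lying on the line of some index $j$. Let $P$ be the part of $\Omega$ where the other $N-2$ constraints hold. The line of $j$ meets the interior of $P$, and $G_1$, as a function of $w_j$ alone, is $g$ after an affine change of variable. By \eqref{Osc} it is not $\cont^1$.

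For (2), take $P=\Omega$. In the variable $t$, with solution $t^*$, the ratio in the statement is $|1-m(t)/g'(t)|$, where $m(t)=(g(t)-g(t^*))/(t-t^*)$. The function $m$ is continuous at each $t_1\ne t^*$. By \eqref{Osc}, for every such $t_1$ near $t^*$, the essential upper limit of the ratio at $t_1$ is at least
$$\max\Big(\Big|1-\frac{m(t_1)}\beta\Big|,\ \Big|1-\frac{m(t_1)}{4\beta}\Big|\Big)\ge\frac35 .$$
Letting $t_1\to t^*$ ends the proof.
\end{proof}

\section{Conclusions}\label{Closing}
We have shown that, for almost every position of the targets, the smoothness needed by Newton's method comes from the geometry of the cell boundaries and not from continuity of the source. For the $p$-norm costs of \cite{DO}, a bounded measurable density is enough. For smooth positively curved norms, and for smooth nondegenerate twisted costs in dimension $n\ge3$, we found the exact thresholds $q>n/(n-1)$ and $s>2$. In the plane the curvature of the boundaries is decisive, and the quadratic cost does not share this property.

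Our constants depend on the configuration of the targets, so we give no bound on the number of iterations in terms of $N$. For general $p$-norms we have not treated unbounded densities, nor obtained an order of convergence beyond \eqref{Super}. These questions remain for future work, together with the design of quadrature rules for rough sources.

\end{document}
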